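\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Wc}{\mathcal W_2}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mirrored Sampling on Generic Polytopes\\ with $d^{o(1)}$ Gradient Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order sampling from log-concave distributions with hard constraints. Hsieh, Kavis, Rolland and Cevher proved that some mirror map, depending on the target, achieves the rate $\tilde O(\epsilon^{-2}d)$. The best known algorithm for a smooth potential and a general constraint uses $\tilde O(\sqrt d)$ gradients. For polytopes whose normals are in general position, we give an explicit mirror map and a sampler that uses $(d/\epsilon)^{o(1)}$ gradients on well-conditioned targets from a warm start. The guarantee holds in relative entropy, Wasserstein distance and total variation. Every polytope with $\exp(d^{o(1)})$ facets is in general position after a small random perturbation. Under a two-sided condition, which holds for almost all choices of the normals, we obtain the same rate with no warm start.
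\end{abstract}

\section{Introduction}

Bayesian models often confine their parameters to a convex set $\X\subset\RR^d$. Inference then requires samples from
\begin{equation}\label{eq:target}
\dd\mu(x)\propto e^{-V(x)}\mathbf 1_\X(x)\,\dd x .
\end{equation}
When $\X=\RR^d$ and $V$ is well conditioned, the number of gradients needed for accuracy $\epsilon$ has fallen from the $\tilde O(\epsilon^{-2}d)$ of discretized Langevin dynamics to $(d/\epsilon)^{o(1)}$ \cite{openai,guo}.

Constrained sampling has not kept pace. The main theorem on \textbf{Mirrored Langevin Dynamics} (MLD) \cite[Theorem 3]{hkrc} concerns a bounded, strongly convex $V\in\mathcal C^2$ on a bounded convex set. It provides a mirror map $h$ with which MLD attains the rate $\tilde O(\epsilon^{-2}d)$. As its authors note, the result is existential. Indeed, if $\nabla h^\star$ is the Brenier map from the standard Gaussian to $\mu$, a single MLD step of size $1/2$ from the origin is an exact sample. To get an algorithm, one has to choose the geometry before seeing $V$. To our knowledge, the best such algorithm uses $\tilde O(\sqrt d)$ gradients at fixed condition number \cite{liuchewi}.

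We bring the exponent of $d$ down to zero for polytopes in \textbf{general position}, meaning that small sets of normals are quantitatively linearly independent. The normals may be dense and far more numerous than $d$, and an unconstrained sample may violate a constant fraction of the constraints. We show that an explicit mirror map satisfies a nearly dimension-free Poincar\'e inequality. This reduces \eqref{eq:target}, from a warm start, to polylogarithmically many \emph{unconstrained} problems of condition number $2$. If small sets of normals also have bounded operator norm, we remove the warm start. Unlike the existential theorem, our results need $V$ to be smooth, and they do not cover degenerate polytopes or arbitrary convex bodies.

The analysis joins two ideas. A sparsification argument shows that a typical point is close to only a small fraction of $d$ facets. General position then lets us move to any one of those facets while keeping our distance to the others, and Hardy's inequality applies along each such line.

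Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} presents the mirror map, the algorithm and their applications, and Section \ref{sec:cold} treats the cold start.

\subsection{Related Work}

\noindent\textbf{First-Order Sampling with Constraints:} The first non-asymptotic rates are in \cite{bel,brosse}. Mirror Langevin diffusions have been analyzed under assumptions on $V$ relative to the mirror map \cite{ahn,ccrz}. Liu and Chewi \cite{liuchewi} handle every convex constraint with $\tilde O(\kappa\sqrt d)$ gradients, given an oracle that samples Gaussians restricted to $\X$. We use no such oracle. The subpolynomial bounds of \cite{openai,guo} require a potential that is smooth on all of $\RR^d$, and we call them as a black box.

\noindent\textbf{Barrier Geometry on Polytopes:} The closest work in technique is that of Gu, Shi, Tian and Yang \cite{gsty}. They sample the uniform distribution on \emph{any} polytope with $M$ facets in $\tilde O(M)$ Gibbs iterations from a cold start, nearly matching the worst-case Poincar\'e constant of the logarithmic barrier. Observing slacks to polylogarithmic relative precision and replacing the conditional law by a smooth surrogate are ideas found there. Passing from a Poincar\'e inequality in a Hessian metric to Gibbs mixing follows \cite{gst}, which extends the proximal sampler \cite{lst}. Our addition is that, in general position, a truncated barrier loses the factor $M$.

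\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_B^2=v^\top Bv$. The letters $C,c$ denote positive universal constants, and $G,G'$ independent standard Gaussian vectors. A law is $W$-warm if it is at most $W\mu$. We count queries to $\nabla V$; the polytope is given explicitly.

\subsection{Polytopes in General Position}
Let $a_1,\dots,a_M$ be unit vectors, and let $A_J$ be the matrix with rows $(a_j)_{j\in J}$. The constraint set and its \textbf{slacks} are
\[
\X=\{x: l_j\le\ip{a_j}{x}\le u_j\ \text{for all }j\},\qquad s_j(x)=\min\{\ip{a_j}{x}-l_j,\ u_j-\ip{a_j}{x}\},
\]
where one of $l_j,u_j$ may be infinite. The parameters below are known to the algorithm.

\begin{assumption}\label{a:body}
$\X$ contains the ball of radius $r$, and lies in the ball of radius $R$, about the origin.
\end{assumption}
\begin{assumption}\label{a:V}
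$V\in\mathcal C^2(\RR^d)$, $0\preceq\nabla^2V\preceq LI$ and $V(0)-\inf V\le\Delta$. The Poincar\'e constant of $\mu$ is at most $1/m$, as is the case when $\nabla^2V\succeq mI$.
\end{assumption}

We choose the unit of length so that $L+r^{-2}=1$. Thus $L\le1\le r$, and $R$ and $\Wc$ are measured in this unit. For $\epsilon\in(0,1/2)$ put
\[
\kappa=\max\Big\{1,\frac{L+r^{-2}}m\Big\},\qquad D=d+\Delta,\qquad \ell=\Big\lceil C_0\log\frac{MD\kappa RW}{\epsilon}\Big\rceil,
\]
where the universal constant $C_0$ is chosen last.

\begin{assumption}[General position]\label{a:gp}
$\|A_J^\top v\|\ge\gamma\|v\|$ for all $|J|\le k$ and $v\in\RR^J$, where $k\le d$ and $\gamma^2k\ge400\ell$.
\end{assumption}

This is the lower half of the restricted isometry property \cite{ct}. We write $\rho=D/(\gamma^2k)$, so that $1\le\gamma^{-2}\le\rho\le D$. A quantity is \textbf{negligible} if it is at most $e^{-c\ell}$, with $c$ independent of $C_0$. For large $C_0$, it remains negligible when multiplied by a fixed power of $MD\kappa RW\ell/\epsilon$.

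\subsection{Tools from Unconstrained Sampling}

\begin{fact}[{\cite[Theorem 1]{guo}, building on \cite{openai}}]\label{f:box}
Let $U\in\mathcal C^2(\RR^d)$ satisfy $I\preceq\nabla^2U\preceq2I$, and let a point with $\|\nabla U\|\le1$ be given. For every $\nu>0$ and $\delta<1/4$, one can sample the law proportional to $e^{-U}$ within total variation $\delta$ using at most $C_\nu(d+1/\delta)^\nu$ gradient queries.
\end{fact}

An \textbf{unconstrained call} applies Fact \ref{f:box} to a potential with $B\preceq\nabla^2U\preceq2B$ for a known $B\succ0$, given a point where $U-\inf U\le e^{O(\ell)}$. It first changes variables by $B^{1/2}$ and takes $O(\ell)$ gradient steps. Every call is cut off at its query budget.

We use freely that an $\alpha$-strongly log-concave law on a convex set satisfies the Poincar\'e, log-Sobolev, Talagrand and Gaussian concentration inequalities with constant $1/\alpha$ \cite{bgl}.

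\begin{fact}[Proximal sampler \cite{lst}]\label{f:prox}
Let $\pi$ be $\alpha$-strongly log-concave and $\alpha\eta\le1$. Alternate $y=x+\sqrt\eta\,G$ with a draw of $x$ from the law proportional to $e^{-\|x-y\|^2/2\eta}\pi(\dd x)$. If the initial $\Wc$ distance to $\pi$ is at most $\sqrt\eta\,e^{O(\ell)}$, the total variation distance is negligible after $O(\ell/\alpha\eta)$ steps.
\end{fact}

Indeed, the Talagrand and log-Sobolev inequalities show that each step contracts $\Wc$ by $(1+\alpha\eta)^{-1}$. The last Gaussian step gives $\TV\le\Wc/\sqrt\eta$.

\section{Mirrored Gibbs Sampling}\label{sec:main}

\subsection{Motivation and Algorithm}
A mirror map removes a constraint by slowing the motion towards it. The logarithmic barrier does this for all $M$ facets at all times, and can slow a single direction $M$ times over. We let a facet act only at short range. Put
\[
\tau=\frac{c_0}{\rho},\qquad \lambda=\frac{\gamma\tau}{12\ell},
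\]
where $c_0$ is the constant of Lemma \ref{l:few}. Our \textbf{truncated barrier} is
\begin{equation}\label{eq:h}
h(x)=\frac{\|x\|^2}{2\lambda^2}+\sum_{j=1}^M\varphi\Big(\frac{s_j(x)}\lambda\Big),\qquad
\varphi(t)=\Big(-\log t+2(t-1)-\frac{t^2-1}2\Big)\mathbf 1_{t\le1}.
\end{equation}
It is $\mathcal C^2$ in the interior of $\X$, with
$\nabla^2h=\lambda^{-2}I+\sum_j(s_j^{-2}-\lambda^{-2})_+\,a_ja_j^\top$.
It depends on $V$ only through the numerical bounds in Assumption \ref{a:V}.

\begin{theorem}[An explicit good mirror map]\label{t:poincare}
Under Assumptions \ref{a:body}--\ref{a:gp}, every Lipschitz function $u$ on $\X$ satisfies
\[
\Var_\mu u\le\frac{4\kappa}{\lambda^2}\int\|\nabla u\|^2_{(\nabla^2h)^{-1}}\,\dd\mu+\kappa e^{-\ell/4}\operatorname{Lip}(u)^2 .
\]
\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:poincare}}.
\end{proof}

Rather than discretize a diffusion in this geometry, we observe the current point with noise of that shape and then resample it. Set
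\[
\sigma=\frac{\lambda}{8\sqrt{2\ell}},\qquad \beta=\frac1{20\sqrt{2\ell}},\qquad w=e^{-\ell/32},\qquad \epsilon_0=\Big(\frac{\epsilon}{DR}\Big)^4 .
\]
When $s_j(y)<r$, let $s_j^y$ be the affine piece of $s_j$ that is active at $y$. Let $q\in\mathcal C^2(\RR)$ equal $\frac12\log^2t$ for $|\log t|\le\frac1{10}$ and have constant second derivative on either side of that interval. Then $q\ge0$ and $0.7\le q''\le1.4$. For an observation $\omega=(y,(z_j)_{j\in J})$, define on all of $\RR^d$
\begin{equation}\label{eq:U}
U_\omega(x)=V(x)+\frac{\|x-y\|^2}{2\sigma^2}+\frac1{\beta^2}\sum_{j\in J}q\big(e^{-z_j}(s_j^y(x)+w)\big).
\end{equation}
We have $B_\omega\preceq\nabla^2U_\omega\preceq2B_\omega$ for $B_\omega=\sigma^{-2}I+0.7\beta^{-2}\sum_{j\in J}e^{-2z_j}a_ja_j^\top$.

\begin{algorithm}[h]
\caption{Mirrored Gibbs Sampler}\label{alg}
\begin{algorithmic}[1]
\Require A $W$-warm point $x$, and the number of iterations $N$
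\For{$N$ iterations}
\State $y\gets x+\sigma G$ and $J\gets\{j:s_j(y)\le\lambda/4\}$.
\State $z_j\gets\log(s_j^y(x)+w)+\beta G'_j$ for $j\in J$.
\State Draw $x'$ from $e^{-U_\omega}$ by an unconstrained call started at $x$, with accuracy $\epsilon_0/N$.
\State If $x'\in\X$, set $x\gets x'$.
\EndFor
\State \Return $(1-\epsilon_0/D)\,x+(\epsilon_0/D)\,v$, with $v$ uniform in the unit ball.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Subpolynomial rate]\label{t:warm}
Under Assumptions \ref{a:body}--\ref{a:gp}, Algorithm \ref{alg} with a suitable $N=O(\kappa\rho^2\gamma^{-2}\ell^4)$ returns a point whose law $\hat\mu$ satisfies
\begin{equation}\label{eq:goal}
\KL(\hat\mu\|\mu)\le\epsilon,\qquad \Wc(\hat\mu,\mu)\le\epsilon,\qquad \TV(\hat\mu,\mu)\le\epsilon .
\end{equation}
For every $\nu>0$, it can be run with at most $C_\nu\,\kappa\rho^2\gamma^{-2}\ell^5\,(D\kappa R/\epsilon)^\nu$ gradient queries.
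\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:warm}}.
\end{proof}

\begin{remark}
The reduction accepts any unconstrained sampler in place of Fact \ref{f:box}. Conversely, a very large cube gives back the unconstrained problem. At fixed $\kappa$ and $\rho$, the constraints therefore cost only polylogarithmically many calls.
\end{remark}

\subsection{Applications to Generic Constraints}

Table \ref{tab} compares the rates.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Constraint & Requires & Gradients for $\TV\le\epsilon$ & Source\\\hline\hline
convex body & projections & $\tilde O(\epsilon^{-6}d^5)$ & \cite{brosse}\\\hline
convex body & a transport map onto $\mu$ & $\tilde O(\epsilon^{-2}d)$ & \cite{hkrc}\\\hline
convex body & restricted Gaussian oracle & $\tilde O(\sqrt d)$ & \cite{liuchewi}\\\hline
any polytope, perturbed & warm start & $(d/\epsilon)^{o(1)}$ & Corollary \ref{c:smoothed}\\\hline
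polytope with random normals & --- & $(d/\epsilon)^{o(1)}$ & Corollary \ref{c:random}\\\hline\hline
none & --- & $(d/\epsilon)^{o(1)}$ & \cite{openai,guo}\\\hline
\end{tabular}
\caption{Rates for fixed $\kappa$ and perturbation size, $\Delta=O(d)$, and $M,R,W$ polynomial in $d$. The first row also treats $R$ as fixed.}\label{tab}
\end{table}

General position holds for every polytope in the sense of smoothed analysis \cite{st}.

\begin{corollary}[Smoothed complexity]\label{c:smoothed}
Take any unit vectors $\bar a_j$, any intervals $I_j\supset[-3r,3r]$ and any $\varsigma\in(0,1]$. With independent standard Gaussians $g_j$, let
\[
\X=\{x:\ip{\bar a_j+\varsigma g_j/\sqrt d}{x}\in I_j\ \text{for all }j\le M\},
\]
and suppose $\varsigma^2d\ge C\ell^2$. With probability at least $1-2e^{-d/64}$, the set $\X$ contains the ball of radius $r$ and Assumption \ref{a:gp} holds with $k=\lfloor d/(64\log M)\rfloor$ and $\gamma=\varsigma/6$. On this event, if $\X$ lies in the ball of radius $R$, then for every $V$ satisfying Assumption \ref{a:V} with $\Delta=O(d)$, Algorithm \ref{alg} achieves \eqref{eq:goal} with $C_\nu\,\kappa\varsigma^{-6}\ell^7(d\kappa R/\epsilon)^\nu$ queries.
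\end{corollary}
\begin{proof}
See \textbf{Appendix \ref{app:random}}.
\end{proof}

The bound remains subpolynomial in $d$ for $M=\exp(d^{o(1)})$ and $\varsigma=d^{-o(1)}$. The potential may be chosen after the perturbation is seen.

\begin{example}[Cube and simplex]\label{ex}
The two polytopes treated in \cite{hkrc} need no perturbation. The cube has $k=d$ and $\gamma=1$. The simplex has normals $e_1,\dots,e_d,\mathbf 1/\sqrt d$. The Gram matrix of any $k=\lfloor d/2\rfloor$ of them has spectrum within $1\pm1/\sqrt2$, so we may take $\gamma=1/2$. \hfill$\square$
\end{example}

\section{Sampling without a Warm Start}\label{sec:cold}

Theorem \ref{t:warm} assumes that a roughly correct sample is at hand. To start from nothing, we add strong convexity and the other half of the restricted isometry property. In this section $W=1$ in the definition of $\ell$.

\begin{assumption}\label{a:upper}
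$\nabla^2V\succeq mI$, and $\|A_J\|_{\mathrm{op}}\le\chi$ for all $|J|\le k$. (One can always take $\chi\le\sqrt k$.)
\end{assumption}

The algorithm lowers a Gaussian confinement in large steps, and runs the proximal sampler at each level. Each proximal draw discovers the facets it needs by constraint generation. There are at most $k$ of them, so their slacks form a well-conditioned system of coordinates, in which a coordinatewise mirror map applies.

\begin{theorem}[Cold start]\label{t:cold}
Under Assumptions \ref{a:body}--\ref{a:upper} and for every $\nu>0$, there is an algorithm that needs no initial sample and achieves \eqref{eq:goal} with at most
$C_\nu\,\kappa\rho^4\chi^8\gamma^{-6}\ell^{C}(D\kappa R/\epsilon)^\nu$ gradient queries.
\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:cold}}.
\end{proof}

\begin{corollary}[Almost all normals]\label{c:random}
Let the $a_j$ be independent and uniform on the sphere, and let $d\ge C\ell^2$. With probability at least $1-2e^{-d/64}$, the following holds for all $l_j,u_j$ and all $m$-strongly convex $V$ satisfying Assumptions \ref{a:body} and \ref{a:V} with $\Delta=O(d)$. The guarantee \eqref{eq:goal} is achieved from a cold start with $C_\nu\,\kappa\ell^C(d\kappa R/\epsilon)^\nu$ queries.
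\end{corollary}
\begin{proof}
See \textbf{Appendix \ref{app:random}}.
\end{proof}

\appendix

\section{Proof of Theorem \ref{t:poincare}}\label{app:poincare}

We first show that few facets are near a typical point. We then represent a function by a vector field tangent to the facets, and bound that field by Hardy's inequality.

\subsection{Few Facets Are Near a Typical Point}

\begin{lemma}\label{l:dual}
Let $|J|\le k/2$ and $t\in\RR^J$. There is $v\in\RR^d$ with
\[
A_Jv=t,\qquad \|v\|\le\|t\|/\gamma,\qquad |\ip{a_i}{v}|\le\frac{2\|t\|}{\gamma\sqrt k}\quad\text{for all }i\notin J .
\]
\end{lemma}
\begin{proof}
Let $p=\lfloor k/2\rfloor\ge k/4$ and $\mathcal K=\{v:\|v\|\le1,\ |\ip{a_i}{v}|\le p^{-1/2}\text{ for }i\notin J\}$. The support function of an intersection is the infimal convolution of the support functions. Hence the support function of $A_J\mathcal K$ at $g\in\RR^J$ is
\[
\inf_b\ \|A_J^\top g-A_{J^c}^\top b\|+p^{-1/2}\|b\|_1 .
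\]
We apply Maurey's argument \cite{pisier}. Average $p$ independent copies of $\|b\|_1\operatorname{sign}(b_i)a_i$, where $i$ is drawn with probability $|b_i|/\|b\|_1$. This yields a $p$-sparse $b'$ with $\|A_{J^c}^\top(b-b')\|\le p^{-1/2}\|b\|_1$. The expression under the infimum is therefore at least $\|A_J^\top g-A_{J^c}^\top b'\|\ge\gamma\|g\|$, by Assumption \ref{a:gp}. So $A_J\mathcal K$ contains the ball of radius $\gamma$, and the claim follows by scaling.
\end{proof}

\begin{lemma}\label{l:dilate}
Let $Z=\int_\X e^{-V}$ and $t>0$.
\begin{enumerate}
\item[(a)] $\mu(\min_js_j<t)\le tD$.
\item[(b)] The integral of $e^{-V}$ over $\{\min_js_j\ge-t\}$ is at most $e^{tD}Z$.
\item[(c)] $\mu(V>V(0)+4D)\le e^{-D}$, and $\|\nabla V\|^2\le10D$ outside this event.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) we may assume $t<1$. All slacks are at least $t$ on $(1-t)\X$, and convexity gives $V((1-t)x)\le V(x)+t\Delta$. So this set has mass at least $(1-t)^de^{-t\Delta}\ge1-tD$. The set in (b) lies in $(1+t)\X$, and $V((1+t)x)\ge V(x)-t\Delta$. For (c), the inequality $V(x/2)\le(V(x)+V(0))/2$ gives $\EE_\mu e^{(V-V(0))/2}\le2^d$. Now use Markov's inequality and $\|\nabla V\|^2\le2L(V-\inf V)$.
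\end{proof}

\begin{lemma}\label{l:few}
Let $n=\lfloor\gamma^2k/400\rfloor\ge\ell$. There is a universal $c_0\in(0,1/2]$ such that, for $\tau=c_0/\rho$,
\[
\mu\big(\text{at least $n$ slacks are at most }\tau\big)\le2e^{-n}.
\]
\end{lemma}
\begin{proof}
Let $T=1/\rho$ and $\tau=T/(2N_*)$ for an integer $N_*$ to be chosen. Let $E$ be the part of the event on which $\|\nabla V\|^2\le10D$. Partition $E$ according to the set $J$ of the first $n$ indices with $s_j\le\tau$, and to which endpoint of each of these constraints is near.

Fix a cell $E'$, and orient $a_j$ outwards for $j\in J$. For each of the $N_*^n$ vectors $t\in\{T+2\tau,T+4\tau,\dots,2T\}^J$, take $v$ from Lemma \ref{l:dual}. For $x\in E'$,
\[
s_j(x+v)\in[-t_j,-t_j+\tau]\subset[-2T,-T]\quad(j\in J),\qquad
s_i(x+v)\ge-\frac{4T\sqrt n}{\gamma\sqrt k}\ge-\frac T5\quad(i\notin J).
\]
The point $x+v$ thus determines both the cell and $t$. So the translates $E'+v$, over all cells and all $t$, are disjoint. They lie in $\{\min_js_j\ge-2T\}$.

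We have $TD=\gamma^2k\le800n$. Since $k\le D$, also $D\|v\|^2\le4nDT^2/\gamma^2\le3200n^2$. Hence
\[
V(x+v)\le V(x)+\sqrt{10D}\,\|v\|+\|v\|^2/2\le V(x)+Cn .
\]
Lemma \ref{l:dilate}(b) now gives $N_*^n\mu(E)\le e^{C'n}$, with $C'$ independent of $N_*$. Take $N_*=\lceil e^{C'+1}\rceil$ and add the probability in Lemma \ref{l:dilate}(c).
\end{proof}

\subsection{A Tangent Vector Field}

The next lemma is classical; we include its reduction to the smooth case.

\begin{lemma}\label{l:field}
Let $\psi$ be Lipschitz with $\EE_\mu\psi=0$ and $\EE_\mu\psi^2=1$. There is a field $\xi\in H^1(\X;\RR^d)$ with zero normal trace on $\partial\X$ such that
\[
\EE_\mu\ip{\xi}{\nabla\psi}=1,\qquad \EE_\mu\|\xi\|^2\le\kappa,\qquad \EE_\mu\|\nabla\xi\|_F^2\le1 .
\]
\end{lemma}
\begin{proof}
Let $\phi$ solve the weak Neumann problem $\EE_\mu\ip{\nabla\phi}{\nabla g}=\EE_\mu[\psi g]$ for all $g\in H^1$, and put $\xi=\nabla\phi$. Taking $g=\psi$ gives the identity. Taking $g=\phi$ and using the Poincar\'e inequality gives the first bound.

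Next take smooth convex bodies decreasing to $\X$. Extend $\psi$, mollify $V$ and $\psi$, and recenter $\psi$. The weighted Reilly formula \cite[Theorem 1.1]{km} states that each of the resulting smooth Neumann solutions satisfies
\[
\int\psi^2e^{-V}=\int\big(\|\nabla^2\phi\|_F^2+\ip{\nabla^2V\nabla\phi}{\nabla\phi}\big)e^{-V}+\int_{\partial}\mathrm{II}(\nabla\phi,\nabla\phi)\,e^{-V},
\]
where $\mathrm{II}$ is the second fundamental form of the boundary. All terms are nonnegative. The Poincar\'e constants of the bodies are uniformly bounded, so the centered solutions are bounded in $H^2$. A weak limit solves the problem on $\X$ and obeys the second bound. Since it lies in $H^2$, integration by parts in the weak formulation shows that its normal trace vanishes.
\end{proof}

\subsection{Hardy's Inequality along Dual Directions}

We may assume $\Var_\mu u=1$. Take $\xi$ from Lemma \ref{l:field} with $\psi=u-\EE_\mu u$. Let $X\sim\mu$ and $Y=X+\sigma_0G$, where $\sigma_0=\tau/(4\sqrt{2\ell})$, and put $J(y)=\{j:s_j(y)\le\tau/2\}$.

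Let $\mathcal E_1$ be the event that $\max_j|\ip{a_j}{G}|\le\sqrt{2\ell}$ and that fewer than $n$ slacks of $X$ are at most $\tau$. By Lemma \ref{l:few}, $\PP(\mathcal E_1^c)\le4Me^{-\ell}$. On $\mathcal E_1$ the slacks of $X$ and $Y$ differ by at most $\tau/4$, so
\begin{equation}\label{eq:E1}
|J(Y)|<n,\qquad s_i(X)>\tau/4\quad\text{for }i\notin J(Y).
\end{equation}

Fix $y$ such that $J=J(y)$ has at most $k$ elements. Orient each $a_j$, $j\in J$, as the gradient of $s_j^y$. Let $\zeta_j$ be the columns of the pseudoinverse $A_J^+$. Then $\ip{a_i}{\zeta_j}=\mathbf 1_{i=j}$ for $i,j\in J$, and $\|A_J^+\|_{\mathrm{op}}\le1/\gamma$.

For $j\in J$, disintegrate the law of $X$ given $Y=y$ along lines parallel to $\zeta_j$, parametrized by $t=s_j^y$. On its support, the density $p(t)$ on a line satisfies
\[
0\le-(\log p)''\le\frac{1+\sigma_0^{-2}}{\gamma^2}\le\frac{64\ell}{\gamma^2\tau^2}.
\]
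Call a line \emph{open} if its segment $0\le t\le\ell\lambda$ lies in $\X$. Call an open line \emph{steep} if $(\log p)'(0)>1/\lambda$.

Suppose that $\mathcal E_1$ holds and $s_j(X)\le\lambda$. Then $j\in J(Y)$ and $t=s_j(X)$. The line through $X$ is open by \eqref{eq:E1}: along the segment, the other slacks in $J$ are constant, and those outside $J$ change by at most $\ell\lambda/\gamma=\tau/12$.

\emph{Steep lines are rarely relevant.} On a steep line, $(\log p)'\ge(1-\frac{64}{144})/\lambda\ge1/(2\lambda)$ throughout $[0,\ell\lambda]$. Hence $[0,\lambda]$ has mass at most $e^{-(\ell-1)/2}$. Let $\mathcal E\subset\mathcal E_1$ be the event that, in addition, no $j$ with $s_j(X)\le\lambda$ has a steep line through $X$. Then
\[
\PP(\mathcal E^c)\le4Me^{-\ell}+ke^{-(\ell-1)/2}\le\tfrac12e^{-\ell/4}.
\]

\emph{The other lines obey Hardy's inequality.} On almost every open line, $g(t)=\ip{a_j}{\xi}$ is absolutely continuous, and $g(0)=0$ because the normal trace of $\xi$ vanishes. The inequality $\int_0^sg^2t^{-2}\le4\int_0^s(g')^2$ holds for every $s\le\lambda$, hence against every nonincreasing weight. If the line is not steep, $p(t)e^{-t/\lambda}$ is nonincreasing, and so
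\[
\int_0^\lambda\frac{g^2}{t^2}\,p\le4e\int_0^\lambda(g')^2p\le4e\int\|(\nabla\xi)\zeta_j\|^2\,p .
\]
Integrate over lines, sum over $j\in J$, and integrate over $y$. Since $\sum_j\|(\nabla\xi)\zeta_j\|^2=\|(\nabla\xi)A_J^+\|_F^2\le\gamma^{-2}\|\nabla\xi\|_F^2$, we obtain
\[
\EE\big[\mathbf 1_{\mathcal E}\,\|\xi(X)\|^2_{\nabla^2h(X)}\big]\le\frac{\kappa}{\lambda^2}+\frac{4e}{\gamma^2}\le\frac{2\kappa}{\lambda^2}.
\]
Finally, split $1=\EE\ip{\xi}{\nabla u}$ according to $\mathcal E$ and apply Cauchy--Schwarz to each part:
\[
1\le\Big(\frac{2\kappa}{\lambda^2}\,\EE_\mu\|\nabla u\|^2_{(\nabla^2h)^{-1}}\Big)^{1/2}+\operatorname{Lip}(u)\big(\kappa\,\PP(\mathcal E^c)\big)^{1/2}.
\]
Squaring proves the theorem. \qed

\section{Proof of Theorem \ref{t:warm}}\label{app:warm}

The \emph{ideal chain} draws $x'$ from the conditional law $\mu_\omega$ of $x\sim\mu$ given $\omega$. Its kernel $P$ is reversible for $\mu$, so all its iterates are $W$-warm.

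\subsection{Mixing of the Ideal Chain}
The score of $\omega$ with respect to $x$ is $G/\sigma+\sum_{j\in J}G_j'\nabla s_j^y/(\beta(s_j^y(x)+w))$. It is centered, with covariance
\[
\mathcal I(x)=\sigma^{-2}I+\beta^{-2}\sum_j\EE\Big[\frac{\mathbf 1_{j\in J}}{(s_j^y(x)+w)^2}\Big]a_ja_j^\top .
\]
Recall that $s_j^y\ge s_j$. If $s_j(x)\le\lambda/2$, the expectation is at most $s_j^{-2}\le\frac43(s_j^{-2}-\lambda^{-2})$. Otherwise $\PP(j\in J)\le2e^{-\ell}$, and it is at most $8e^{-\ell}\lambda^{-2}$. Thus $\mathcal I\preceq C\ell\,\nabla^2h$. We also have $\mathcal I\preceq C\ell Mw^{-2}I$.

Let $u$ be centered with $|u|\le W$, and put $v(\omega)=\EE_{\mu_\omega}u$. Then $Pu(x)=\EE[v\mid x]$, and its gradient is the covariance of $v$ with the score. By Cauchy--Schwarz,
\[
\|\nabla Pu(x)\|^2_{\mathcal I(x)^{-1}}\le\Var(v\mid x).
\]
In particular $\operatorname{Lip}(Pu)^2\le C\ell Mw^{-2}W^2$. Moreover $\EE\Var(v\mid x)=\EE v^2-\EE(Pu)^2\le\EE u^2-\EE(Pu)^2$. Theorem \ref{t:poincare}, applied to $Pu$, gives
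\[
\EE(Pu)^2\le N_0\big(\EE u^2-\EE(Pu)^2\big)+e^{-\ell/8},\qquad N_0=C\ell\kappa/\lambda^2 .
\]
Iterate this from the initial density minus one. After $N$ steps, the $\chi^2$-divergence from $\mu$ is at most $W^2(1+1/N_0)^{-N}+e^{-\ell/8}$. This is negligible for $N=\lceil N_0\ell\rceil=O(\kappa\rho^2\gamma^{-2}\ell^4)$.

\subsection{The Conditional Law Is Unconstrained}
Let $\tilde\mu_\omega\propto e^{-U_\omega}$, and define
\[
\mathcal R=\{x:\ |\log(s_j^y(x)+w)-z_j|\le\tfrac1{10}\text{ for }j\in J,\quad s_i(x)\ge0\text{ for }i\notin J\}.
\]
Define $\mathcal R'\subset\mathcal R$ by replacing $\frac1{10}$ with $\frac1{20}$ and $0$ with $\lambda/8$. In the norm of $B_\omega$, the distance from $\mathcal R'$ to $\mathcal R^c$ is at least
$\min\{\lambda/(8\sigma),\ \sqrt{0.7}\,(e^{-1/20}-e^{-1/10})/\beta\}\ge1$.

Let $x\sim\mu$. By Lemma \ref{l:dilate}(a), outside a negligible event all $s_j(x)\ge w$, and all $|\ip{a_j}{G}|$ and $|G'_j|$ are at most $\sqrt{2\ell}$. In that case $x\in\mathcal R'$. Also $w\le e^{z_j-1/10}$ and $e^{z_j+1/10}\le1$ for $j\in J$, which implies $\mathcal R\subset\X$. Thus $\delta_\omega=1-\mu_\omega(\mathcal R')$ has negligible mean, and $\mathcal R\subset\X$ fails with negligible probability.

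Suppose $\mathcal R\subset\X$ and $\delta_\omega\le1/2$. The densities of $\mu_\omega$ and $\tilde\mu_\omega$ are proportional on $\mathcal R$, so $\tilde\mu_\omega(\mathcal R\setminus\mathcal R')\le2\delta_\omega\tilde\mu_\omega(\mathcal R')$. Apply the Poincar\'e inequality of $\tilde\mu_\omega$ to $\min\{1,\operatorname{dist}_{B_\omega}(\cdot,\mathcal R')\}$. It gives
\[
\tilde\mu_\omega(\mathcal R')\,\tilde\mu_\omega(\mathcal R^c)\le\tilde\mu_\omega(\mathcal R\setminus\mathcal R').
\]
Hence $\tilde\mu_\omega(\mathcal R^c)\le2\delta_\omega$ and $\TV(\mu_\omega,\tilde\mu_\omega)\le3\delta_\omega$.

When $x\in\mathcal R'$, we have $U_\omega(x)-\inf U_\omega\le V(x)-\inf V+\frac12\|G\|^2+\frac12\|G'\|^2$. By Lemma \ref{l:dilate}(c), this exceeds $e^\ell$ with negligible probability, so $x$ is a valid start for the unconstrained call.

Along the ideal chain, all these probabilities grow by at most a factor $W$. Couple Algorithm \ref{alg} with the ideal chain until they first differ. The last iterate is then within $2\epsilon_0$ of $\mu$ in total variation. Since $N/\epsilon_0$ is polynomial in $D\kappa R/\epsilon$, Fact \ref{f:box} gives the query bound.

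\subsection{Relative Entropy and Wasserstein Distance}\label{app:metrics}
Let $t=\epsilon_0/D$ and $\|v\|\le1$. Convexity and smoothness give $V((1-t)x+tv)\le V(x)+t(2\Delta+1)$. So the last line of the algorithm maps $\mu$ to a law that is at most $e^{CtD}\mu$, and therefore $\TV(\hat\mu,\mu)\le C\epsilon_0$. Both laws live on $\X$, so $\Wc^2\le4R^2\,\TV$.

The density of $\hat\mu$ is at most the reciprocal of the volume of a ball of radius $t$. Also $V$ varies by at most $2\Delta+R^2$ on $\X$. Hence $f=\dd\hat\mu/\dd\mu$ satisfies $\log f\le\Lambda:=d\log(R/t)+2\Delta+R^2$. Integrating $f\log f-f+1\le\Lambda(f-1)_++(1-f)_+$ gives $\KL\le(1+\Lambda)\TV$. Our choice of $\epsilon_0$ yields \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{t:cold}}\label{app:cold}

We build the algorithm from its innermost loop outwards. Until the last paragraph, we treat unconstrained calls as exact.

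\subsection{A Subroutine for Independent Constraints}

\begin{lemma}\label{l:box}
Let $\pi\propto e^{-U}\mathbf 1_\Omega$, where $\Omega$ is a product of intervals, $U\in\mathcal C^2(\RR^d)$, $\alpha I\preceq\nabla^2U\preceq I$ and $\alpha\ge D^{-3}$. Given $x^0$ with $\EE_\pi\|X-x^0\|^2\le e^\ell$, one can sample $\pi$ with negligible total variation error using $\ell^C/\alpha$ unconstrained calls and further gradient queries.
\end{lemma}

\begin{proof}
Apply Fact \ref{f:prox} with $\eta=\ell^{-2}$. After rescaling, each draw is from
\[
\pi_*\propto e^{-f(x)-\|x\|^2/2}\mathbf 1_\Omega,\qquad 0\preceq\nabla^2f\preceq\eta I .
\]
Let $\theta^*=\EE_{\pi_*}\nabla f$. By Markov's inequality along the exact chain, $\nabla f$ at the previous iterate is within $e^{O(\ell)}$ of $\theta^*$, outside a negligible event. We sample $\pi_*$ from such an estimate. We use tilted quantile maps, a standard device for truncated Gaussians \cite{botev}, and we learn the tilt.

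\emph{Step 1: one-dimensional maps.} Let $T=T_\theta$ be the increasing map that sends the standard Gaussian, with distribution function $\Phi$, to the density $p\propto e^{-(x+\theta)^2/2}$ on an interval. Caffarelli's contraction theorem gives $0<T'\le1$. If $T+\theta>0$ at $z$, log-concavity gives $1-\Phi(z)\le p(T)/(T+\theta)$. Since $T'=\Phi'/p(T)$, this and the symmetric case yield $|(T+\theta)T'|\le|z|+1$. Now $(\log T')'=-z+(T+\theta)T'$, so
\begin{equation}\label{eq:chart}
|(\log T')'|\le2|z|+1,\qquad |(\log T')''|\le C(1+z^2).
\end{equation}
The mean of $p$ is $1$-Lipschitz in $\theta$, and therefore
\begin{equation}\label{eq:tilt}
|T_\theta(z)-T_{\bar\theta}(\bar z)|\le|\theta-\bar\theta|+|z|+|\bar z|+2 .
\end{equation}

Put $b=\sqrt\ell$ and, within this proof, $\beta=\ell^{-2}$. Let $\operatorname{cl}$ be a smooth $1$-Lipschitz function with $|\operatorname{cl}''|\le C$ that is the identity on $[-b,b]$ and is constant on each side of $[-2b,2b]$. For $|y|\le b$ define
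\[
S(\zeta)=T(y)+\beta\int_0^\zeta T'(y+\beta\operatorname{cl}(u))\,\dd u .
\]
This is a diffeomorphism of $\RR$ that equals $T(y+\beta\zeta)$ for $|\zeta|\le b$. Let $g=\log S'$. The potential of the image of the standard Gaussian under $S$ has second derivative
\[
\frac{1+g''-g'(\zeta+g')}{(S')^2}=\frac{1+O(\beta b^2)}{S'(0)^2},
\]
by \eqref{eq:chart} and because $g'=0$ for $|\zeta|\ge2b$. Apply these maps coordinatewise, and put $F_\theta=f-\ip{\theta}{\cdot}$. One unconstrained call in the variable $x=S(\zeta)$ then samples
\[
\mathcal Q_{\theta,y}(\dd\zeta)\propto\exp\big(-\|\zeta\|^2/2-F_\theta(S(\zeta))\big)\,\dd\zeta .
\]

\emph{Step 2: one round.} Given $\theta$, start from $z=0$ and repeat the following $\lceil2\ell/\beta^2\rceil$ times. Let $y$ be the projection of $(1-\beta^2)z+\beta\sqrt{1-\beta^2}\,G$ onto $[-b,b]^d$. Draw $\zeta\sim\mathcal Q_{\theta,y}$ and set $z=y+\beta\zeta$. At the end of the round, put $\theta^+=\nabla f(T_\theta(z))$.

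Call a coordinate \emph{bad} if $|\theta_i-\theta_i^*|>1/\ell$. Let $\bar\theta$ equal $\theta^*$ on the bad coordinates and $\theta$ on the others. Put $\mathsf e=\mathsf e(\theta)=\|\theta-\bar\theta\|$.

We compare the round with a stationary chain. Let $\bar x\sim\pi_*$ and $\bar z=T_{\bar\theta}^{-1}(\bar x)$, whose density is proportional to $\exp(-\|z\|^2/2-F_{\bar\theta}(T_{\bar\theta}(z)))$. Form $\bar y$ from $\bar z$ and the same $G$, without projecting. Given $\bar y$, the variable $\bar\zeta=(\bar z-\bar y)/\beta$ has law
\[
\bar{\mathcal Q}_{\bar y}\propto\exp\big(-\|\zeta\|^2/2-F_{\bar\theta}(T_{\bar\theta}(\bar y+\beta\zeta))\big).
\]
The stationary chain resamples $\bar\zeta$ from this law.

By concentration, $\partial_if(\bar x)-\theta_i^*$ is sub-Gaussian with scale $\eta$. Integration by parts against $\bar z_i^{2p-1}$ gives $\|\bar z_i\|_{L^{2p}}\le\sqrt{2p}+\|\partial_iF_{\bar\theta}(\bar x)\|_{L^{2p}}\le C\sqrt p$ for integers $p\ge1$. The same bound follows for $\bar y_i$ and $\bar\zeta_i$. So the event
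\[
\mathcal G=\{\|\bar y\|_\infty\le b,\ \|\bar\zeta\|_\infty\le b,\ \|\nabla f(\bar x)-\theta^*\|_\infty\le1/(2\ell)\}
\]
fails with negligible probability. Below, $\mathcal N$ denotes terms that are negligible in $L^2$, uniformly in $\theta$.

\emph{Step 3: contraction.} Given $(y,\bar y)$, run the stationary Langevin diffusions of $\mathcal Q_{\theta,y}$ and $\bar{\mathcal Q}_{\bar y}$ with the same Brownian motion. Their drifts are locally Lipschitz with linear growth. Write $x=S(\zeta)$, $\bar z=\bar y+\beta\bar\zeta$ and $\bar x=T_{\bar\theta}(\bar z)$. With $\odot$ the coordinatewise product, $\frac{\dd}{\dd t}(\zeta-\bar\zeta)=-(\zeta-\bar\zeta)-E_1-E_2$, where
\[
E_1=S'(\zeta)\odot\big(\nabla f(x)-\nabla f(\bar x)-\theta+\bar\theta\big),\qquad
E_2=\big(S'(\zeta)-\beta T'_{\bar\theta}(\bar z)\big)\odot\nabla F_{\bar\theta}(\bar x).
\]
There are at most $\ell^2\mathsf e^2$ bad coordinates. Use \eqref{eq:tilt} on them and off $\mathcal G$, and use $T'\le1$ otherwise. This gives
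\[
\|x-\bar x\|\le\beta\|\zeta-\bar\zeta\|+\|y-\bar y\|+Cb\ell\,\mathsf e+\mathcal N,\qquad
\|E_1\|\le\beta\big(\eta\|x-\bar x\|+\mathsf e\big).
\]
On $\mathcal G$ we have $\|\nabla F_{\bar\theta}(\bar x)\|_\infty\le2/\ell$. Bound the first factor of $E_2$ by $\beta$ on the bad coordinates and off $\mathcal G$, and by \eqref{eq:chart} otherwise. Then
\[
\|E_2\|\le\frac{C\beta b}{\ell}\big(\beta\|\zeta-\bar\zeta\|+\|y-\bar y\|\big)+2\beta\,\mathsf e+\mathcal N .
\]
Only the stationary chain needs to be typical for these bounds. Since $\eta b\ell=b/\ell=\ell^{-1/2}$,
\[
\|E_1\|+\|E_2\|\le\tfrac12\|\zeta-\bar\zeta\|+\tfrac\beta4\|y-\bar y\|+4\beta\,\mathsf e+\mathcal N .
\]
By Gr\"onwall's inequality, a large time gives a coupling with $\|\zeta-\bar\zeta\|_{L^2}\le\frac\beta2\|y-\bar y\|_{L^2}+8\beta\,\mathsf e+\mathcal N$. Also $\|y-\bar y\|\le(1-\beta^2)\|z-\bar z\|+\mathcal N$. Hence each repetition satisfies
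\[
\|z^{\mathrm{new}}-\bar z^{\mathrm{new}}\|_{L^2}\le(1-\beta^2/2)\|z-\bar z\|_{L^2}+8\beta^2\mathsf e+\mathcal N .
\]
At the end of the round, therefore,
\begin{equation}\label{eq:round}
\|z-\bar z\|_{L^2}\le16\,\mathsf e+\mathcal N,\qquad \|T_\theta(z)-\bar x\|_{L^2}\le Cb\ell\,\mathsf e+\mathcal N .
\end{equation}

\emph{Step 4: learning the tilt.} On $\mathcal G$, a coordinate that is bad for $\theta^+$ satisfies $|\theta_i^+-\theta_i^*|\le2|\theta_i^+-\partial_if(\bar x)|$. So $\mathsf e(\theta^+)\le2\eta\|T_\theta(z)-\bar x\|+\mathcal N$, and \eqref{eq:round} gives $\EE[\mathsf e(\theta^+)\mid\theta]\le\mathsf e(\theta)/2+\mathcal N$. After $O(\ell)$ rounds, $\EE\,\mathsf e$ is negligible. Since $\mathsf e$ is either zero or larger than $1/\ell$, it is zero outside a negligible event.

One more round gives $\|z-\bar z\|_{L^2}\le\delta$ for a fixed negligible $\delta$. Return $T_\theta(z+\sqrt\delta\,G)$. The laws of $z+\sqrt\delta G$ and $\bar z+\sqrt\delta G$ are within $\sqrt\delta$ in total variation. The latter is within $Cd\sqrt\delta$ of the law of $\bar z$, whose score has mean norm $O(\sqrt d)$.

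Finally, start each unconstrained call at $T_\theta(y)$. The preconditioned gradient there is $O(\mathsf e+b\sqrt d)$. By Markov's inequality, this is $e^{O(\ell)}$ in all rounds outside a negligible event.
\end{proof}

\subsection{Finding the Relevant Facets}
In the rest of this appendix, set
\[
a=\frac{4\chi^2}{\gamma^2},\qquad N_1=\lceil Ca\ell\rceil,\qquad \sigma^2=\frac{c\,\tau^2}{\rho N_1\chi^2\ell},\qquad \vartheta=\sigma\sqrt{2\ell},
\]
with $c$ small enough. Call $(x,G)$ \emph{regular} if all of the following hold: $x\in\X$ has fewer than $n$ slacks at most $\tau$; $V(x)\le V(0)+4D$; and $\|G\|^2\le4d$.

\begin{lemma}\label{l:rgo}
Let $(x,G)$ be regular, $y=x+\sigma G$ and $U=V+\|\cdot-y\|^2/(2\sigma^2)$. The law proportional to $e^{-U}\mathbf 1_\X$ can be sampled with negligible error by at most $N_1$ applications of Lemma \ref{l:box}, each with $\alpha=2/a$.
\end{lemma}

\begin{proof}
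Let $\pi_J$ be $e^{-U}$ restricted to $\{s_j\ge0,\ j\in J\}$ and normalized. Let $\bar x_J$ be its mean, and put $\Gamma_J=-\log\pi_J(\X)$.

We generate constraints in the manner of \cite{clarkson}. Start with $J=\emptyset$, and draw $X\sim\pi_J$. If $X\in\X$, return it. Otherwise replace $J$ by $J'=J\cup\{j:s_j(X)\le2\vartheta\}$ and repeat, for at most $N_1$ rounds. Given the past, a returned point has exactly the required law. It remains to bound $|J|$ and the number of rounds.

\emph{The means stay close to $x$.} We have $\sigma^{-2}I\preceq\nabla^2U\preceq2\sigma^{-2}I$ and $\|\nabla U(x)\|\le C\sqrt D/\sigma$. So $\|\bar x_\emptyset-x\|\le C\sigma\sqrt D$, and $U\le\inf U+CD$ within distance $\sigma$ of $x$. Strong convexity of $V$ gives $\|x\|\le C\sqrt{\kappa D}$. By convexity, $\X$ contains a ball of radius $\sigma/(1+\|x\|)$ within distance $\sigma$ of $x$. Comparing its mass with $\int e^{-U}\le e^{-\inf U}(2\pi\sigma^2)^{d/2}$ gives $\Gamma_\emptyset\le D\ell$.

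For $J\subset J'$ we have $\KL(\pi_{J'}\|\pi_J)=\Gamma_J-\Gamma_{J'}$. Talagrand's inequality therefore gives
\begin{equation}\label{eq:means}
\|\bar x_{J'}-\bar x_J\|^2\le2\sigma^2(\Gamma_J-\Gamma_{J'}),\qquad \|\bar x_J-x\|^2\le C\sigma^2D\ell .
\end{equation}

\emph{Few facets are used.} Let $H_J=\{j:s_j(\bar x_J)\le\tau/2\}$. An index $j\in H_J$ with $s_j(x)>\tau$ has $|\ip{a_j}{\bar x_J-x}|\ge\tau/2$. By Assumption \ref{a:upper} and \eqref{eq:means}, any set of at most $k$ such indices has size at most $C\chi^2\sigma^2D\ell/\tau^2\le n/(N_1+1)$. This is less than $k$, so it bounds their total number. Hence the union of the sets $H_J$ over all rounds has at most $2n\le k/2$ elements.

By concentration, outside a negligible event every draw satisfies $|\ip{a_j}{X-\bar x_J}|\le\vartheta$ for all $j$. Since $3\vartheta\le\tau/2$, we then have
\begin{equation}\label{eq:added}
J'\setminus J\subset H_J,\qquad s_j(\bar x_J)\ge\vartheta\quad\text{for }j\notin J'.
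\end{equation}
In particular $|J|\le k/2$ throughout. Complete the rows of $A_J$ with an orthonormal basis of $\ker A_J$. The resulting linear map has singular values in $[\gamma,\chi]$ and sends the support of $\pi_J$ to a product of intervals. After rescaling, Lemma \ref{l:box} applies, started from $x$.

\emph{The gap decays geometrically.} For $j\in H_{J'}\setminus J'$, orient $a_j$ as the gradient of $s_j$ at $\bar x_{J'}$, and put $t_j=(\vartheta-s_j(\bar x_{J'}))_+$. Put $t_j=0$ for $j\in J'$. By \eqref{eq:added}, $t_j\le|\ip{a_j}{\bar x_{J'}-\bar x_J}|$. Hence $\|t\|^2\le2\chi^2\sigma^2(\Gamma_J-\Gamma_{J'})$.

Take $v$ from Lemma \ref{l:dual} for the index set $J'\cup H_{J'}$. Outside this set, $\ip{a_i}{v}^2\le8\chi^2\sigma^2\rho\ell\le\tau^2/16$. So $s_j(\bar x_{J'}+v)\ge\vartheta$ for every $j\notin J'$. By concentration, the translate $\pi'$ of $\pi_{J'}$ by $v$ gives $\X$ mass at least $1/2$.

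The support of $\pi_{J'}$ is invariant along $v$, so $\EE_{\pi_{J'}}\ip{\nabla U}{v}=0$. It follows that
\[
\KL(\pi'\|\pi_{J'})=\EE_{\pi_{J'}}[U(X+v)-U(X)]\le\frac{\|v\|^2}{\sigma^2}\le\frac a2(\Gamma_J-\Gamma_{J'}).
\]
Data processing gives $\pi'(\X)\,\Gamma_{J'}\le\KL(\pi'\|\pi_{J'})+\log2$. Thus $\Gamma_{J'}\le a(\Gamma_J-\Gamma_{J'})+2$, that is,
\[
\Gamma_{J'}-2\le\frac{a}{1+a}(\Gamma_J-2).
\]
After $O(a\ell)$ rounds we have $\Gamma_J\le3$. Each later round stops with probability at least $e^{-3}$, so the probability of exceeding $N_1$ rounds is negligible.
\end{proof}

\subsection{Cooling in Large Steps}
As in Gaussian cooling \cite{cv}, let $\mu_t\propto e^{-V_t}\mathbf 1_\X$ with $V_t=V+t\|x\|^2/2$. In its own unit of length, each $\mu_t$ satisfies our hypotheses with the same $\Delta,k,\gamma,\chi$, and its condition number is at most $\kappa$. Lemmas \ref{l:dilate}, \ref{l:few} and \ref{l:rgo} do not involve the outer radius, so they apply to every $\mu_t$.

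Since $0\in\X$, the divergence theorem gives $\EE_{\mu_t}\ip{\nabla V_t(x)}{x}\le d$. Strong convexity gives $\ip{\nabla V_t(x)}{x}\ge(m+t)\|x\|^2/2-\Delta$. So $\EE_{\mu_t}\|x\|^2\le2D/(m+t)$. By Jensen's inequality, for $t'<t$,
\[
\frac{\dd\mu_t}{\dd\mu_{t'}}\le\exp\Big(\frac{(t-t')D}{m+t'}\Big).
\]
Start at $t=e^\ell$, where $N(0,I/t)$ is negligibly far from $\mu_t$. Indeed, it leaves $\X$ with negligible probability, and by the log-Sobolev inequality its restriction to $\X$ has relative entropy $O(D/t)$ with respect to $\mu_t$. At each stage divide $m+t$ by $1+n/(4D)$, stopping at $t=0$. There are $O(\rho\ell)$ stages, and consecutive laws satisfy $\mu_t\le e^{n/4}\mu_{t'}$.

Within a stage, run the proximal sampler for $\mu_{t'}$ with step $\sigma^2$. By Fact \ref{f:prox}, $O(\kappa\ell/\sigma^2)$ steps suffice. Started from $\mu_t$, the exact chain is $e^{n/4}$-warm at all times. By Lemmas \ref{l:dilate}(c) and \ref{l:few}, each pair $(x,G)$ fails to be regular with probability at most $3e^{-3n/4}+e^{-d/2}$, which is negligible. So Lemma \ref{l:rgo} implements every step with negligible error. If any subroutine fails, we pass the origin to the last step.

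The total number of unconstrained calls and further gradient queries is at most
\[
N_2=\rho\cdot\kappa\sigma^{-2}\cdot N_1\cdot a\cdot\ell^C\le\kappa\rho^4\chi^8\gamma^{-6}\ell^{C'} .
\]
Run each call with accuracy $\epsilon_0/N_2$. The final point is then within $2\epsilon_0$ of $\mu$ in total variation. Apply the last line of Algorithm \ref{alg} to it. Appendix \ref{app:metrics} gives \eqref{eq:goal}, and Fact \ref{f:box} gives the query bound. \qed

\section{Proof of Corollaries \ref{c:smoothed} and \ref{c:random}}\label{app:random}

We use \cite[Theorem II.13]{ds}. For a standard Gaussian $p\times k$ matrix with $p\ge k$, each of the bounds $s_{\min}\ge\sqrt p-\sqrt k-t$ and $s_{\max}\le\sqrt p+\sqrt k+t$ on the singular values fails with probability at most $e^{-t^2/2}$. Take $k=\lfloor d/(64\log M)\rfloor$ and $t=\sqrt d/4$. A union bound over all sets of $k$ indices then costs $M^ke^{-d/32}\le e^{-d/64}$ for each bound.

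For Corollary \ref{c:smoothed}, fix $J$ with $|J|=k$. Project the perturbed normals onto a subspace of dimension $d-k$ orthogonal to all $\bar a_j$, $j\in J$. Only the noise survives, so their smallest singular value is at least
\[
\frac{\varsigma}{\sqrt d}\Big(\sqrt{d-k}-\sqrt k-\frac{\sqrt d}4\Big)\ge\frac\varsigma2 .
\]
Outside an event of probability $Me^{-d/2}\le e^{-d/64}$, all perturbed normals have length at most $3$. Normalizing them gives $\gamma=\varsigma/6$ and inner radius $r$. Then $\rho=O(\varsigma^{-2}\log M)$, and Theorem \ref{t:warm} applies.

For Corollary \ref{c:random}, write $a_j=g_j/\|g_j\|$. Any $k$ of the $g_j$ have all singular values in $[\frac58\sqrt d,\frac{11}8\sqrt d]$, and so their lengths lie in the same interval. Hence we may take $\gamma=1/3$ and $\chi=3$. Then $\rho=O(\log M)$, and Theorem \ref{t:cold} applies. \qed

\end{document}
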